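\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tT}{\tilde{T}}

\begin{document}

\title[A direct proof of impulse approximate controllability]
{A direct proof of impulse approximate controllability for stochastic
evolution equations under a spectral inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear stochastic evolution equation with a negative self-adjoint
generator having an orthonormal eigenbasis, multiplicative noise with a bounded
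scalar coefficient, and one impulse control. A theorem of Y.~Liu states that,
under a spectral inequality, the state can be steered arbitrarily close to zero
in mean square, with an explicit bound on the cost. We give a short proof of
this theorem. The impulse cancels the low frequencies of the current state, and
the remaining frequencies decay freely. No backward equation, observability or
interpolation inequality, or minimization is used. The control is an explicit
linear feedback, and the impulse is no longer required to act in the second half
of the time interval.
\end{abstract}

\maketitle

\section{Introduction}

An impulse control acts on a system through jumps at isolated instants. It is
the natural model when a continuous input is not available (see \cite{Yang}).
For a parabolic equation, a basic question is how large a single localized jump
must be in order to make the final state small. In \cite[Theorem 3.1]{PWX},
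Phung, Wang and Xu gave such a bound for the heat equation with a potential, and
applied it to rapid stabilization. In \cite[Corollary 3.1]{BP}, Buffe and Phung
obtained the corresponding bound for self-adjoint operators satisfying a
spectral inequality. Both papers pass through an interpolation inequality at one
time, turn it into an observation estimate with a small remainder, and obtain
the control by duality. In \cite[Section 4]{WWZ}, Wang, Wang and Zhang built an
impulse feedback for the heat equation in $\R^d$, with controls carried by a
lattice.

For stochastic equations, the control must also be adapted. In \cite{Lu}, L\"u
carried the Lebeau--Robbiano method over to stochastic heat equations with a
control in the drift. In \cite{HLP}, Hern\'andez-Santamar\'ia, Le Balc'h and
Peralta treated such equations by a feedback built from finitely many modes,
without an observability inequality for the adjoint equation. In these two works
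the controls are distributed in time. The case of one impulse was taken up by
Liu, whose main result \cite[Theorem 2.1]{Liu} is the stochastic counterpart of
the Buffe--Phung bound. The argument there follows the deterministic scheme. It
imports a decay estimate and an observability inequality for a backward
stochastic equation, derives an interpolation inequality, optimizes its
exponent, minimizes a penalized functional, and concludes by a duality theorem.
We know of no other proof of that result.

In this paper we prove Liu's theorem from the forward equation alone. The
spectral inequality makes the Gram operator of the low frequencies invertible,
so one jump can cancel them exactly. If the cutoff is $\lambda$, the jump
enlarges the state by a factor of order at most $e^{N\lambda^\gamma}$, where
$\gamma<1$. The new state then decays like $e^{-\lambda t}$, and the decay wins
for large $\lambda$. The jump depends only on the state just before it, so
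adaptedness is automatic.

The idea of removing the low frequencies and letting the others dissipate is due
to Lebeau and Robbiano \cite{LR}; see also \cite{LZ} and the exposition
\cite{Marbach}. A low-frequency impulse feedback already appears in \cite{PWX},
where it is assembled from controls obtained by duality. Our two lemmas are
standard, and we prove them in a few lines each. What we add is the observation
that one instantaneous Lebeau--Robbiano step gives the whole theorem, including
the cost.

Section 2 sets up the problem and states the results. Section 3 contains the two
lemmas, and Section 4 proves the controllability theorem. Section 5 applies it
to the minimal norm problem, and Section 6 gives two examples. The time optimal
problem of \cite{Liu} is not treated here.

\section{Problem formulation and main results}

We keep the setting of \cite{Liu}. Let $W$ be a standard real Brownian motion on
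a complete probability space $(\Omega,\cF,\mathbb{P})$, with augmented natural
filtration $\{\cF_t\}_{t\ge0}$. Let $H$ and $U$ be separable Hilbert spaces. We
write $L^2_{\cF_t}(\Omega;H)$ for the space of square integrable,
$\cF_t$-measurable random variables with values in $H$, and likewise for $U$.

Let $A$ be a self-adjoint operator on $H$ with an orthonormal basis
$\{e_j\}_{j\ge1}$ of eigenvectors,
\[
Ae_j=-\lambda_je_j,\qquad 0<\lambda_1\le\lambda_2\le\cdots,
\]
and let $S(t)=e^{tA}$. For $\lambda>0$, let
$\cE_\lambda f=\sum_{\lambda_j\le\lambda}\langle f,e_j\rangle_He_j$. Let
$B\in\cL(U,H)$, and let $F\in L^\infty_\F(0,T;\R)$, that is, $F$ is a bounded,
progressively measurable real process. Put
\[
\tau=\|F\|^2_{L^\infty_\F(0,T;\R)}.
\]

For $0<\tT<T$, $y_0\in L^2_{\cF_0}(\Omega;H)$ and
$u\in L^2_{\cF_{\tT}}(\Omega;U)$, the controlled system is
\begin{equation}\label{eq:sys}
\begin{cases}
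dy=Ay\,dt+F(t)y\,dW(t), & t\in(0,T)\setminus\{\tT\},\\
y(0)=y_0,\quad y(\tT)=y(\tT^-)+Bu.
\end{cases}
\end{equation}
Solutions are understood in the mild sense. Recall that for $s\in[0,T)$ and
$x(s)\in L^2_{\cF_s}(\Omega;H)$, the equation
\begin{equation}\label{eq:mild}
x(t)=S(t-s)x(s)+\int_s^tS(t-r)F(r)x(r)\,dW(r),\qquad t\in[s,T],
\end{equation}
has a unique adapted solution in $L^2(\Omega;C([s,T];H))$; see
\cite[Chapter 3]{LuZhang}. On $[0,\tT)$, the process $y$ is the solution of
\eqref{eq:mild} started from $y_0$. On $[\tT,T]$, it is the solution started
from $y(\tT^-)+Bu$. In particular, the left limit $y(\tT^-)$ belongs to
$L^2_{\cF_{\tT}}(\Omega;H)$ and does not depend on $u$.

The hypotheses are those of \cite[Theorem 2.1]{Liu}.

\smallskip
\noindent{\bf(H)}: For some $\gamma\in(0,1)$ and $N>0$,
\[
\|\cE_\lambda f\|_H\le e^{N(1+\lambda^\gamma)}\|B^*\cE_\lambda f\|_U
\qquad\text{for all }\lambda>0\text{ and }f\in H.
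\]

\noindent{\bf(B)}: $\|B^*f\|_U\le\|f\|_H$ for all $f\in H$. Equivalently,
$\|B\|_{\cL(U,H)}\le1$.
\smallskip

The main theorem is \cite[Theorem 2.1]{Liu}, with explicit constants and without
the condition $T\le2\tT$ imposed there.

\begin{theorem}\label{thm:main}
Let $0<\tT<T$, and assume {\bf(H)} and {\bf(B)}. For every
$y_0\in L^2_{\cF_0}(\Omega;H)$ and $\epsilon>0$, there is a control
$u\in L^2_{\cF_{\tT}}(\Omega;U)$ such that the solution of \eqref{eq:sys}
satisfies
\begin{equation}\label{eq:target}
\E\|y(T)\|_H^2\le\epsilon\,\E\|y_0\|_H^2,
\end{equation}
and
\begin{equation}\label{eq:cost}
\E\|u\|_U^2\le
e^{C_4\left[1+\left(\frac1{T-\tT}\right)^{\frac{\gamma}{1-\gamma}}\right]}\,
e^{\left[\frac{C_3}{T-\tT}\ln\left(e+\frac1\epsilon\right)\right]^\gamma}\,
\E\|y_0\|_H^2 .
\end{equation}
With $c=3+2N+\tau T$, one can take $C_3=(2N)^{1/\gamma}c$ and
$C_4=c+(2N)^{1/(1-\gamma)}$.
\end{theorem}

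Given $y_0$ and $\epsilon$, the minimal norm problem is
\[
{\bf(NP)}:\qquad\text{minimize }\E\|u\|_U^2\text{ over all }
u\in L^2_{\cF_{\tT}}(\Omega;U)\text{ for which \eqref{eq:target} holds.}
\]
The next statement is \cite[Theorem 2.2]{Liu} for this class of controls, which
is the class for which \eqref{eq:sys} is posed. The compactness hypothesis
{\bf(S)} of that paper is not needed.

\begin{theorem}\label{thm:norm}
Let $0<\tT<T$, and assume {\bf(H)} and {\bf(B)}. For every
$y_0\in L^2_{\cF_0}(\Omega;H)$ and $\epsilon>0$, problem {\bf(NP)} has exactly
one solution.
\end{theorem}

Two remarks compare Theorem \ref{thm:main} with \cite{Liu}. Neither is used in
the proofs. In both we take $F\equiv\sqrt\tau>0$ and $y_0=e_1$, and we write
$y_1=\langle y,e_1\rangle_H$. Away from the jump, $y_1$ is a geometric Brownian
motion, so
\[
y_1(\tT^-)=e^{\sqrt\tau W(\tT)-(\lambda_1+\tau/2)\tT},\qquad
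\E|y_1(T)|^2=e^{(\tau-2\lambda_1)(T-\tT)}\,\E|y_1(\tT)|^2 .
\]

\begin{remark}
Our constants depend on $\tau T$. So do those of \cite{Liu}, where a factor
$e^{\tau T}$ is absorbed in the proof of Lemma 3.3. Some dependence of this kind
is necessary. Indeed, if $\tau>2\lambda_1$ and $\epsilon=1$, then
\eqref{eq:target} forces $\E|y_1(\tT)|^2\le1$. By {\bf(B)} and the triangle
inequality,
\[
(\E\|u\|_U^2)^{1/2}\ge e^{(\tau/2-\lambda_1)\tT}-1.
\]
With fixed $C_3$ and $C_4$, this contradicts \eqref{eq:cost} as
$T=2\tT\to\infty$.
\end{remark}

\begin{remark}
The condition $T\le2\tT$ enters \cite{Liu} because the duality identity (4.3)
there evaluates the adjoint state at $T-\tT$, which produces an
$\cF_{T-\tT}$-measurable control. That state should be evaluated at the time
$\tT$ of the jump. In fact, when $T<2\tT$, such controls do not suffice. In the
example above, $y_1(\tT^-)$ is at a distance $d>0$ in $L^2(\Omega)$ from the
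$\cF_{T-\tT}$-measurable variables. Every such control therefore gives
$\E\|y(T)\|_H^2\ge e^{(\tau-2\lambda_1)(T-\tT)}d^2$. The statement of
\cite[Theorem 2.1]{Liu} asks only for $\cF_{\tT}$-measurability and is not
affected.
\end{remark}

\section{Auxiliary conclusions}

The first lemma gives the mean square decay of each mode.

\begin{lemma}\label{lem:decay}
The solution of \eqref{eq:mild} satisfies, for $s\le t\le T$,
\[
\E\|x(t)\|_H^2\le\sum_{j\ge1}e^{(\tau-2\lambda_j)(t-s)}\,
\E|\langle x(s),e_j\rangle_H|^2 .
\]
\end{lemma}

\begin{proof}
Put $\xi_j(t)=e^{\lambda_j(t-s)}\langle x(t),e_j\rangle_H$. Pairing
\eqref{eq:mild} with $e_j$ gives $\xi_j(t)=\xi_j(s)+\int_s^tF\xi_j\,dW$. By the
It\^o isometry,
\[
\E|\xi_j(t)|^2\le\E|\xi_j(s)|^2+\tau\int_s^t\E|\xi_j(r)|^2\,dr .
\]
Gronwall's inequality yields $\E|\xi_j(t)|^2\le e^{\tau(t-s)}\E|\xi_j(s)|^2$.
Multiply by $e^{-2\lambda_j(t-s)}$ and sum over $j$.
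\end{proof}

The second lemma is deterministic. It is the usual construction of a right
inverse from a Gram operator.

\begin{lemma}\label{lem:gram}
Assume {\bf(H)}. Let $\lambda>0$ and $\kappa=e^{N(1+\lambda^\gamma)}$. There is
$K_\lambda\in\cL(H,U)$ such that, for all $f\in H$,
\[
\cE_\lambda BK_\lambda f=\cE_\lambda f
\qquad\text{and}\qquad
\|K_\lambda f\|_U\le\kappa\|f\|_H .
\]
\end{lemma}

\begin{proof}
Consider the bounded operator $Q=\cE_\lambda BB^*$ on the Hilbert space
$\cE_\lambda H$. By {\bf(H)},
\[
\langle Qg,g\rangle_H=\|B^*g\|_U^2\ge\kappa^{-2}\|g\|_H^2
\qquad\text{for all }g\in\cE_\lambda H.
\]
Thus $Q$ is coercive and has a bounded inverse. Set
$K_\lambda=B^*Q^{-1}\cE_\lambda$ (this is $0$ if $\cE_\lambda=0$). Then
$\cE_\lambda BK_\lambda=\cE_\lambda$. With $g=Q^{-1}\cE_\lambda f$, we have
$K_\lambda f=B^*g$, and so
\[
\|K_\lambda f\|_U^2=\langle Qg,g\rangle_H=\langle\cE_\lambda f,g\rangle_H
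\le\|f\|_H\|g\|_H\le\kappa\|f\|_H\|K_\lambda f\|_U .\qedhere
\]
\end{proof}

\section{Impulse approximate controllability}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\delta=T-\tT$ and $L=\ln(e+1/\epsilon)\ge1$. Choose
\begin{equation}\label{eq:choice}
\lambda=\max\Big\{\Big(\frac{2N}{\delta}\Big)^{\frac1{1-\gamma}},\
\frac{cL}{\delta}\Big\},
\qquad
u=-K_\lambda\,y(\tT^-),
\end{equation}
with $K_\lambda$ and $\kappa=e^{N(1+\lambda^\gamma)}\ge1$ as in Lemma
\ref{lem:gram}. Since $K_\lambda$ is bounded and deterministic,
$u\in L^2_{\cF_{\tT}}(\Omega;U)$.

Before the jump, Lemma \ref{lem:decay} gives
\begin{equation}\label{eq:before}
\E\|y(\tT^-)\|_H^2\le e^{\tau\tT}\,\E\|y_0\|_H^2 .
\end{equation}
At the jump, $y(\tT)=(I-BK_\lambda)y(\tT^-)$. By Lemma \ref{lem:gram} and
{\bf(B)}, almost surely
\[
\cE_\lambda y(\tT)=0
\qquad\text{and}\qquad
\|y(\tT)\|_H\le2\kappa\|y(\tT^-)\|_H .
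\]
After the jump, only modes with $\lambda_j>\lambda$ are present. Lemma
\ref{lem:decay} and \eqref{eq:before} therefore give
\[
\E\|y(T)\|_H^2\le e^{(\tau-2\lambda)\delta}\,\E\|y(\tT)\|_H^2
\le4e^{2N+\tau T}\,e^{2N\lambda^\gamma-2\lambda\delta}\,\E\|y_0\|_H^2 .
\]
Now $4e^{2N+\tau T}\le e^{c-1}\le e^{(c-1)L}$. The two entries of the maximum in
\eqref{eq:choice} ensure that $2N\lambda^\gamma\le\lambda\delta$ and
$\lambda\delta\ge cL$. Hence the factor in front of $\E\|y_0\|_H^2$ is at most
$e^{(c-1)L-cL}=e^{-L}\le\epsilon$. This proves \eqref{eq:target}.

For the cost, Lemma \ref{lem:gram} and \eqref{eq:before} give
\[
\E\|u\|_U^2\le\kappa^2e^{\tau\tT}\,\E\|y_0\|_H^2
\le e^{c+2N\lambda^\gamma}\,\E\|y_0\|_H^2 .
\]
By \eqref{eq:choice},
\[
c+2N\lambda^\gamma
\le c+(2N)^{\frac1{1-\gamma}}\delta^{-\frac{\gamma}{1-\gamma}}
+2N\Big(\frac{cL}{\delta}\Big)^{\gamma}
\le C_4\Big(1+\delta^{-\frac{\gamma}{1-\gamma}}\Big)
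+\Big(\frac{C_3L}{\delta}\Big)^{\gamma}.
\]
This proves \eqref{eq:cost}.
\end{proof}

\section{Norm optimal control problem}

The argument is the standard one; see \cite[Theorem 3.4(i)]{PWX} for the
deterministic case.

\begin{proof}[Proof of Theorem \ref{thm:norm}]
For fixed $y_0$, the map $u\mapsto y(T)$ from $L^2_{\cF_{\tT}}(\Omega;U)$ to
$L^2_{\cF_T}(\Omega;H)$ is affine, and it is continuous by Lemma
\ref{lem:decay}. The controls satisfying \eqref{eq:target} form the preimage of
a closed ball under this map, hence a closed convex set. This set is nonempty by
Theorem \ref{thm:main}. By the Hilbert projection theorem, it has a unique
element of least norm.
\end{proof}

\section{Examples}

Let $G$ be a nonempty open subset of a bounded domain $D\subset\R^d$. Take
$H=U=L^2(D)$, with real scalars, and $Bu=\chi_Gu$, so that {\bf(B)} holds. In
both examples below $\lambda_j\to\infty$, and the control \eqref{eq:choice} is
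found by solving one finite linear system:
\[
u=-\chi_G\sum_{\lambda_j\le\lambda}a_je_j,
\qquad
\sum_{\lambda_j\le\lambda}a_j\int_Ge_ie_j\,dx=\int_Dy(\tT^-)e_i\,dx
\quad(\lambda_i\le\lambda).
\]

\begin{example}
Let $\partial D$ be of class $C^2$, and let $A=\Delta$ with domain
$H^2(D)\cap H_0^1(D)$. By \cite[Theorem 2.1(ii)]{PWX}, {\bf(H)} holds with
$\gamma=1/2$. Theorems \ref{thm:main} and \ref{thm:norm} thus apply to this
stochastic heat equation for every $\tT\in(0,T)$.
\end{example}

\begin{example}
Let $D=(0,1)$ and $Av=(x^\alpha v')'$ with $\alpha\in(0,2)$, realized as in
\cite[Section 1]{BP}. The boundary conditions are $v(1)=0$, together with
$v(0)=0$ if $\alpha<1$ and $(x^\alpha v')(0)=0$ if $\alpha\ge1$. By
\cite[Theorem 1.1]{BP}, {\bf(H)} holds with $\gamma=3/4$ if $\alpha\ne1$, and
with any $\gamma\in(3/4,1)$ if $\alpha=1$. Both theorems apply again.
\end{example}

\end{document}
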